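# The Price of Aggressiveness: How many subgradients does logarithmic regret take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-The-Leader has logarithmic regret on losses that are Lipschitz and strongly convex in an arbitrary norm, but it needs full access to the past losses. We determine, up to logarithmic factors, the regret attainable over $T$ rounds with $N$ subgradient queries. For the worst norm admitting a prox-function with constant $K$, it is

$$1+\min\left\{K,\ T^{1/3},\ T(K/N)^{1/3},\ TN^{-2/7}\right\}.$$

Thus extra queries are essentially useless until there are $T^3/\min\{K,T^{1/3}\}^2$ of them. Once $K$ exceeds a power of $\log T$, logarithmic regret takes $T^3\min\{K,\sqrt T\}$ queries, which is $T^{7/2}$ for unrestricted norms. The lower bound holds for randomized learners and for every local oracle.

## 1 Introduction

Online algorithms differ greatly in how much work they spend on an update. Gradient descent looks at each loss once, at a single point. Follow-The-Leader (FTL) minimizes the sum of all past losses in every round. One would like to know what the additional work buys, and whether a moderate amount of it already brings most of the benefit.

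We study this question for online strongly convex optimization. In round $t$ the learner chooses $\mathbf w_t$ from a convex set $S$ and then pays $\ell_t(\mathbf w_t)$. Its regret is $\sum_{t\le T}\ell_t(\mathbf w_t)-\min_{\mathbf u\in S}\sum_{t\le T}\ell_t(\mathbf u)$.

Kakade and Shalev-Shwartz [2008] place FTL and the gradient method of Hazan et al. [2006] at the two ends of a family of primal-dual algorithms, ordered by *aggressiveness*. They recommend the intermediate members, although their logarithmic regret bound is the same for the whole family. In the Euclidean norm this is unavoidable, because gradient descent is already minimax optimal [Abernethy et al., 2008]. For other norms, their theorem assumes that $\ell_t=\sigma_tf+g_t$, with $g_t$ convex and $f$ a known strongly convex function. Bartlett et al. [2007] and Zhou et al. [2020] make assumptions of the same kind.

Outside Euclidean space, strongly convex losses need not share such an $f$. FTL keeps its guarantee regardless [McMahan, 2017, Sec. 3.7]. First-order methods, on the other hand, pay a geometric factor $K$, which equals $1/(q-1)$ for the $L_q$ norm with $q\in(1,2]$. Their regret is $O(K\log T)$, just as their offline complexity is $O(K/\epsilon)$ [Juditsky and Nesterov, 2014]. Here aggressiveness has something to gain. We measure it by the total number $N$ of subgradient queries to current and past losses, and ask how large $N$ must be for the gain to appear.

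The following table gives the answer, for the worst norm with constant $K$ and with logarithmic factors suppressed.

| Norm | Regret with one query per round | No improvement until $N\approx$ | Logarithmic regret at $N\approx$ |
|---|---|---|---|
| $\log^3T\ll K\le T^{1/3}$ | $K$ | $T^3/K^2$ | $KT^3$ |
| $T^{1/3}\le K\le T^{1/2}$ | $T^{1/3}$ | $T^{7/3}$ | $KT^3$ |
| $K\ge T^{1/2}$ | $T^{1/3}$ | $T^{7/3}$ | $T^{7/2}$ |

In the worst case, then, moderate aggressiveness gains nothing. For example, when $K=T^{0.01}$, a learner making $T^{1.9}$ queries per round does essentially no better than a learner making one. Beyond the plateau, average regret $\epsilon$ costs $\min\{K\epsilon^{-3},\epsilon^{-7/2}\}$ queries. This is polynomially more than the cost of offline minimization to accuracy $\epsilon$, so the lower bound cannot be obtained by repeating a hard offline instance.

Tight trade-offs between regret and oracle calls are known for linear optimization oracles over the domain [Aggarwal, 2026, Weibel et al., 2026]. Hazan and Koren [2016] separate online from offline computation for finite sets of experts. In our problem the domain is known, and the learner pays to find the directions in which past losses are nearly flat. Our main contribution is a construction that hides such a direction. It builds on chain-like hard functions [Nesterov, 2004] and on the flat regions that make such chains resist randomized queries [Woodworth and Srebro, 2016, Carmon et al., 2020].

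Section 2 fixes the model. Section 3 treats one query per round as a warmup, and Section 4 gives an algorithm for larger budgets. Section 5 proves the matching lower bound, with two technical lemmas deferred to the appendix.

## 2 Mathematical Background

Vectors are set in bold, $[t]=\{1,\dots,t\}$, and $\sigma_{1:t}=\sum_{i\le t}\sigma_i$. The dual of $\|\cdot\|$ is $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

A function $f$ is $\sigma$-strongly convex with respect to $\|\cdot\|$ if, for all $\alpha\in[0,1]$,

$$f(\alpha\mathbf u+(1-\alpha)\mathbf w)\le\alpha f(\mathbf u)+(1-\alpha)f(\mathbf w)-\tfrac\sigma2\alpha(1-\alpha)\|\mathbf u-\mathbf w\|^2 .$$

For continuous $f$ it suffices to check $\alpha=1/2$. Every $\mathbf v\in\partial f(\mathbf w)$ then satisfies

$$f(\mathbf u)\ge f(\mathbf w)+\langle\mathbf v,\mathbf u-\mathbf w\rangle+\tfrac\sigma2\|\mathbf u-\mathbf w\|^2.\tag{1}$$

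**Definition 1** A norm on $\mathbb R^n$ is *$K$-regular* if some $d:\mathbb R^n\to\mathbb R$ is 1-strongly convex with respect to it and satisfies $0\le d(\mathbf x)\le\frac K2\|\mathbf x\|^2$. The value $K=\infty$ imposes no condition, and $d/K$ is then read as zero.

This is a global form of the quadratic growth condition of Juditsky and Nesterov [2014]. It is invariant under scaling of the norm.

**Example 1** The Euclidean norm is 1-regular. For $q\in(1,2]$ the $L_q$ norm is $\frac1{q-1}$-regular, and the $L_1$ norm is $O(\log n)$-regular. By John's theorem, every norm on $\mathbb R^n$ is $n$-regular.

A *geometry* consists of a norm and a compact convex set $S$ for which the class $\mathcal F$ of 1-Lipschitz, 1-strongly convex functions on $S$ is nonempty. The normalization loses no generality. If $\ell$ is $L$-Lipschitz and $\sigma$-strongly convex, then

$$(\sigma/L^2)\,\ell\in\mathcal F\quad\text{for the norm }(\sigma/L)\|\cdot\|.\tag{2}$$

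The learner knows the geometry, and computation is free. In particular, it can fix $d$ and a reference function $\phi\in\mathcal F$ in advance. After playing $\mathbf w_t$, it may adaptively query pairs $(i,\mathbf w)\in[t]\times S$. A query returns $\ell_i(\mathbf w)$ and a subgradient of dual norm at most 1. Such a subgradient exists because $\ell_i$ has a 1-Lipschitz convex extension to $\mathbb R^n$.

An oracle is *local* if its answer depends only on the restriction of $\ell_i$ to an arbitrarily small neighborhood of $\mathbf w$ in $S$ [Nemirovski and Yudin, 1983]. Returning the admissible subgradient of least Euclidean length is local. So is returning the entire subdifferential and all existing derivatives.

For $N\ge T\ge2$ and $1\le K\le\infty$, define

$$R(T,N,K)=\sup_{K\text{-regular geometries}}\ \inf_{\text{learners}}\ \sup_{\ell_1,\dots,\ell_T\in\mathcal F}\mathbb E[\text{regret}].$$

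Learners may be randomized and make at most $N$ queries in total. The losses and their subgradient selections are fixed before the game starts.

## 3 Warmup: One Query per Round

Both algorithms in this section run FTL on surrogate losses. We begin with the standard FTL bound, in which $s_j$ is allowed to depend on $\mathbf y_j$.

**Lemma 1** *Let $s_j$ be continuous and $\sigma_j$-strongly convex on $S$, with $\sigma_j>0$. Let $\mathbf y_j$ minimize $\sum_{i<j}s_i$ over $S$, and let $\boldsymbol\lambda_j\in\partial s_j(\mathbf y_j)$. Then for all $\mathbf u\in S$,*

$$\sum_{j\le J}\big(s_j(\mathbf y_j)-s_j(\mathbf u)\big)\le\sum_{j\le J}\frac{\|\boldsymbol\lambda_j\|_*^2}{2\sigma_{1:j}}.$$

**Proof** The vector $\boldsymbol\lambda_j$ is a subgradient of $\sum_{i\le j}s_i$ at $\mathbf y_j$. By Eq. (1),

$$\min_S\sum_{i\le j}s_i\ \ge\ \min_S\sum_{i<j}s_i+s_j(\mathbf y_j)-\frac{\|\boldsymbol\lambda_j\|_*^2}{2\sigma_{1:j}}.$$

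Summing over $j$ proves the claim. ∎

The first surrogate below is the usual quadratic lower bound. The second adds artificial curvature, an idea taken from Bartlett et al. [2007].

**Corollary 1** *With one query per round, the learner can guarantee regret at most $\min\{\frac K2(1+\log T),\,8T^{1/3}\}$.*

**Proof** Query $\mathbf v_t\in\partial\ell_t(\mathbf w_t)$. For $s_t(\mathbf w)=\langle\mathbf v_t,\mathbf w\rangle+d(\mathbf w-\mathbf w_t)/K$, Eq. (1) gives $\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\le s_t(\mathbf w_t)-s_t(\mathbf u)$. Also $\mathbf v_t\in\partial s_t(\mathbf w_t)$. Lemma 1 with $\sigma_t=1/K$ yields the first bound.

For the second, take $s_t(\mathbf w)=\langle\mathbf v_t,\mathbf w\rangle+\sigma_t\phi(\mathbf w)$ with $\sigma_t=t^{-1/3}$. Since $\sigma_t(\phi(\mathbf u)-\phi(\mathbf w_t))\le\frac12\|\mathbf u-\mathbf w_t\|^2+\frac12\sigma_t^2$, we have

$$\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\le s_t(\mathbf w_t)-s_t(\mathbf u)+\sigma_t^2/2 .$$

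Each $s_t$ is 2-Lipschitz and $\sigma_{1:t}\ge t^{2/3}$. The regret is therefore at most $\frac52\sum_tt^{-2/3}\le8T^{1/3}$. ∎

## 4 An Algorithm for Larger Query Budgets

With more queries we can follow a leader approximately. We keep half of each loss, which makes the leader stable. We linearize the other half, which pays for adding a multiple of $\phi$ and so makes the leader cheaper to compute.

Given an integer $m\ge1$, let

$$h_t(\mathbf w)=\tfrac12\ell_t(\mathbf w)+\tfrac12\langle\mathbf v_t,\mathbf w\rangle+\tfrac1m\phi(\mathbf w),\qquad H_t=\sum_{i\le t}h_i,\qquad \mathbf z_t=\operatorname*{argmin}_SH_t,$$

with $\mathbf z_0\in S$ arbitrary. Each $h_t$ is 2-Lipschitz and $\frac12$-strongly convex. The algorithm in Fig. 1 updates in blocks, as in learning with few switches [Sherman and Koren, 2021]. Its inner loop uses the weighted averaging of Lacoste-Julien et al. [2012].

> **Parameters:** $\mu=\frac1m+\frac1{2K}$, $\ J=\lceil m^4/\mu\rceil$, $\ t_r=\lfloor Tr^2/m^4\rfloor$
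>
> **For** $r=0,\dots,m^2-1$:
> - Set $\hat{\mathbf z}=\mathrm{Solve}(t_r)$, or $\hat{\mathbf z}=\mathbf z_0$ if $t_r=0$.
> - For $t_r<t\le t_{r+1}$, play $\mathbf w_t=\hat{\mathbf z}$ and query $\mathbf v_t\in\partial\ell_t(\mathbf w_t)$.
>
> **Solve**$(t)$: For $j=1,\dots,J$:
> - Let $\mathbf y_j$ minimize $s_1+\dots+s_{j-1}$ over $S$.
> - Draw $i\in[t]$ uniformly and query $\boldsymbol\lambda\in\partial\ell_i(\mathbf y_j)$.
> - Set $s_j(\mathbf w)=j\left(\frac12\langle\boldsymbol\lambda+\mathbf v_i,\mathbf w\rangle+\frac1{2K}d(\mathbf w-\mathbf y_j)+\frac1m\phi(\mathbf w)\right)$.
>
> Return $\sum_jj\,\mathbf y_j\big/\sum_jj$.

Figure 1: Following an approximate leader. The integer $m$ sets the aggressiveness.

**Lemma 2** *Conditionally on the history before the call, $\mathbb E\|\mathrm{Solve}(t)-\mathbf z_t\|\le6/m^2$.*

**Proof** By Eq. (1) and Definition 1, the index $i$ drawn in step $j$ satisfies

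$$j\big(h_i(\mathbf y_j)-h_i(\mathbf z_t)\big)\le s_j(\mathbf y_j)-s_j(\mathbf z_t).$$

The function $s_j$ is $j\mu$-strongly convex and has a subgradient of dual norm at most $2j$ at $\mathbf y_j$. By Lemma 1, the right-hand sides sum to at most $4J/\mu$. Taking expectations and using convexity, the output $\hat{\mathbf z}$ satisfies

$$\tfrac14\mathbb E\|\hat{\mathbf z}-\mathbf z_t\|^2\le\tfrac1t\,\mathbb E\big[H_t(\hat{\mathbf z})-H_t(\mathbf z_t)\big]\le\frac8{\mu(J+1)}\le\frac8{m^4}.$$

The claim follows since $\sqrt{32}<6$. ∎

**Theorem 1** *The algorithm in Fig. 1 makes at most $T+2m^6\min\{m,2K\}$ queries, and its expected regret is at most $16(1+\log T)+109\,T/m^2$.*

**Proof** There are at most $T+m^2J$ queries, and $1/\mu\le\min\{m,2K\}$.

Applying Eq. (1) to half of $\ell_t$ gives

$$\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\le h_t(\mathbf w_t)-h_t(\mathbf u)+\frac{\|\mathbf u-\mathbf w_t\|}m-\frac{\|\mathbf u-\mathbf w_t\|^2}4\le h_t(\mathbf w_t)-h_t(\mathbf u)+\frac1{m^2}.$$

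Since $h_t(\mathbf z_t)\le\min H_t-\min H_{t-1}$, we have $\sum_th_t(\mathbf z_t)\le H_T(\mathbf u)$. Hence the regret is at most $T/m^2+2\sum_t\|\mathbf w_t-\mathbf z_t\|$.

For $0\le s<t$, apply Eq. (1) to $H_t$ at $\mathbf z_t$ and to $H_s$ at $\mathbf z_s$, and add. This gives

$$\tfrac{t+s}4\|\mathbf z_t-\mathbf z_s\|^2\le(H_t-H_s)(\mathbf z_s)-(H_t-H_s)(\mathbf z_t)\le2(t-s)\|\mathbf z_t-\mathbf z_s\|,$$

so $\|\mathbf z_t-\mathbf z_s\|\le8(t-s)/t$.

If $t_r<t\le t_{r+1}$, then $t-t_r\le1+3\sqrt{tT}/m^2$. For $r\ge1$ this follows from $t-t_r\le1+3Tr/m^4$ and $r<m^2\sqrt{t/T}$. For $r=0$ it follows from $t\le T/m^4$. Together with Lemma 2,

$$\sum_t\mathbb E\|\mathbf w_t-\mathbf z_t\|\le\sum_t\left(\frac6{m^2}+\frac8t+\frac{24}{m^2}\sqrt{\frac Tt}\right)\le8(1+\log T)+\frac{54\,T}{m^2},$$

which completes the proof. ∎

## 5 A Matching Lower Bound

We now show that the better of Corollary 1 and Theorem 1 is nearly optimal at every budget.

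**Theorem 2** *Let $N\ge T\ge2$ and $1\le K\le\infty$, and put*

$$\Gamma=\min\left\{K,\ T^{1/3},\ T(K/N)^{1/3},\ TN^{-2/7}\right\}.$$

*Then*

$$\frac{c\,\Gamma}{\log^2N}\ \le\ R(T,N,K)\ \le\ C(1+\Gamma)\log T .$$

*The lower bound holds for every local oracle.*

We first describe the construction informally. The learner sends a unit of flow down a binary tree of depth $M\approx N$. In round $t$ it earns a reward of order $\gamma$ per unit of flow through the $t$-th of $T$ marked nodes on a hidden path. Strong convexity requires curvature $\gamma^2$ at every marked node. Off the path, a separate penalty at each node supplies it. On the path we supply it by coupling neighboring nodes, so that following the entire path is cheap. A single loss then determines the whole path, but a query exposes only a few more levels of it.

The coupling has slope about $\gamma^2$, which the norm must accommodate along every possible path. This forces curvature $\gamma^4$ at every level off the hidden path, for a total of $\gamma^4M$. Regularity limits this total to $K\gamma$, and the Lipschitz condition limits it to $\sqrt\gamma$. So the depth can be as large as $\min\{K\gamma^{-3},\gamma^{-7/2}\}$.

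**Parameters.** Set

$$b=60+\lceil8\log_2N\rceil,\qquad k=100\,b\lceil N/T\rceil,\qquad M=kT,\qquad\Lambda=\log M .$$

Then $M\le200bN$ and $9\le\Lambda\le C\log N$. Since $2^{b/2}\ge b^3$ and $2^{b/2}\ge2^{30}N^4$, we also have $2^b\ge100NM^3$. For the construction assume $K\ge2\Lambda$, and let

$$\gamma=\min\left\{\frac K{2\Lambda T},\ T^{-2/3},\ \Big(\frac K{18\Lambda^4M}\Big)^{1/3},\ (\Lambda^5M)^{-2/7}\right\},\qquad\theta=\gamma^4\Lambda^4.\tag{3}$$

Note that $\gamma\Lambda^2\le(\Lambda^2/M)^{2/7}\le1$. Consequently $\theta\le\gamma^2$ and $\gamma\Lambda\le1/9$.

**The domain.** Let $V$ be the set of non-root nodes of the complete binary tree of depth $M$. A node $v$ has parent $p(v)$ and, unless it is a leaf, children $v0,v1$. The set $W\subset V$ of *marked* nodes consists of the levels $k,2k,\dots,Tk$. A *path* $\pi=(\pi_1,\dots,\pi_M)$ descends from a child of the root to a leaf, and $\pi^{(j)}$ is its prefix of length $j$. Vectors are indexed by $V$ and the root. Define

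$$S=\left\{\mathbf w\ge0:\ w_{\rm root}=1,\ \ w_{v0}+w_{v1}\le(1-\tfrac1M)w_v\ \text{ for every non-leaf }v\right\}.$$

For $\mathbf w\in S$, the coordinates on each level sum to at most 1.

**The norm.** Write $\Delta_v\mathbf x=x_{p(v)}-x_v$ and $\mathrm{Var}(\mathbf x)=\max_\pi\sum_{v\in\pi}|\Delta_v\mathbf x|$. With $q=1+1/\Lambda$, define seminorms by $\nu_v(\mathbf x)=|\Delta_v\mathbf x|$ at the leaves and

$$\nu_v(\mathbf x)=\Big(|\Delta_v\mathbf x|^q+\big(\nu_{v0}(\mathbf x)^2+\nu_{v1}(\mathbf x)^2\big)^{q/2}\Big)^{1/q}$$

elsewhere in $V$. Let $\nu^2=\nu_0^2+\nu_1^2$, where $0,1$ are the children of the root. Put

$$\|\mathbf x\|_\circ^2=\gamma\left(\frac{\|\mathbf x_V\|_2^2}M+\frac{\|\mathbf x_W\|_2^2}T+\frac{\nu(\mathbf x)^2}{\Lambda M}\right),\qquad P(\mathbf x)=\frac\gamma2\left(\frac{\|\mathbf x_V\|_2^2}M+\frac{\|\mathbf x_W\|_2^2}T+\frac{\nu(\mathbf x)^2}M\right).$$

The norm of our geometry is

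$$\|\mathbf x\|^2=\|\mathbf x\|_\circ^2+\gamma^2\|\mathbf x_W\|_\infty^2+\gamma^4\Lambda^2\,\mathrm{Var}(\mathbf x)^2.\tag{4}$$

**Lemma 3** *The function $P$ is 1-strongly convex with respect to $\|\cdot\|_\circ$. On $S$ it is 1-Lipschitz with respect to $\|\cdot\|_\circ$ and at most $3\gamma$. The norm $\|\cdot\|$ is $K$-regular.*

The proof is in Appendix A.

**The losses.** Let $\tau=M^{-2}$ and $\delta=M^{-3}$. We use three ingredients.

- Let $\omega(z)=\frac43z^{3/2}$. Let $\bar\omega$ agree with $\omega$ on $[0,\tau]$ and continue linearly with slope $\omega'(\tau)=2/M$.
- Let $\eta(z)=0$ for $z\le\delta$ and $\eta(z)=z\log(z/\delta)-z+\delta$ for $z>\delta$. On $[0,1]$ we have $0\le\eta'\le3\Lambda$.
- Let $\rho_v=w_v/w_{p(v)}$ and $a_v(\mathbf w)=w_{p(v)}\,\kappa(\rho_v)$, where $\kappa(\rho)=2\rho+(1-\rho)\log(1-\rho)$. Set $a_v=0$ when $w_{p(v)}=0$.

The function $\kappa$ is convex and $\rho\le\kappa(\rho)\le2\rho$. Its perspective $a_v$ is therefore convex and continuous on $S$, with $w_v\le a_v\le2w_v$.

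For a path or prefix $\pi$, let $\omega_v=\bar\omega$ if $v\in\pi$ and $\omega_v=\omega$ otherwise. Define

$$G_\pi(\mathbf w)=\gamma^2\sum_{v\in\pi}\eta(\Delta_v\mathbf w)+\gamma^2\sum_{v\in W}\omega_v(w_v)+\theta\sum_{v\in V}\Big(\omega_v(w_v)+\omega_v(a_v(\mathbf w))\Big).\tag{5}$$

All summands are nonnegative and convex. The losses associated with a path $\pi$ are

$$\ell_t^\pi(\mathbf w)=-32\gamma\,w_{\pi_{kt}}+G_\pi(\mathbf w)+P(\mathbf w).$$

**Lemma 4** *Every $\ell_t^\pi$ is 52-Lipschitz and $\frac1{170}$-strongly convex on $S$ with respect to $\|\cdot\|$.*

The proof is in Appendix B. The next lemma says that following the hidden path is profitable, and that the path is invisible below any node that receives little flow.

**Lemma 5** *Let $\pi$ be a path.*

*(a) Some $\mathbf u\in S$ satisfies $\ell_t^\pi(\mathbf u)\le-4\gamma$ for all $t$.*

*(b) If $\mathbf w\in S$ and $w_{\pi_j}<\delta$, then $G_\pi=G_{\pi^{(j)}}$ on a neighborhood of $\mathbf w$ in $S$.*

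**Proof** (a) Let $u_{\pi_i}=(1-1/M)^i\ge1/4$, and let $u_v=0$ for all other $v\in V$. Nodes outside $\pi$ contribute nothing to Eq. (5). Using $\eta(z)\le3\Lambda z$, $\sum_{v\in\pi}\Delta_v\mathbf u\le1$ and $\bar\omega(z)\le2z/M$, we get

$$G_\pi(\mathbf u)\le3\Lambda\gamma^2+2\gamma^2+6\theta\le4\Lambda\gamma^2\le\gamma .$$

Hence $\ell^\pi_t(\mathbf u)\le-8\gamma+\gamma+3\gamma$.

(b) The condition $w_{\pi_j}<\delta$ is open. Under it, every $v=\pi_i$ with $i>j$ has $\Delta_v\mathbf w<\delta$ and $w_v\le a_v<2\delta\le\tau$. For these nodes the $\eta$ term vanishes and $\bar\omega$ agrees with $\omega$. ∎

**Proof of Theorem 2** *Upper bound.* If $N<2T$, then $\Gamma=\min\{K,T^{1/3}\}$ and Corollary 1 suffices. Otherwise let $m$ be the integer part of $\max\{(N/4)^{1/7},(N/(8K))^{1/6}\}\ge1$. Theorem 1 then uses at most $N$ queries and gives regret

$$O\big(\log T+\min\{T(K/N)^{1/3},\,TN^{-2/7}\}\big).$$

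Take the better of this bound and Corollary 1.

*Lower bound for $K<2\Lambda$.* Here $\Gamma\le C\log N$, so a constant lower bound is enough. Take $S=[-\frac12,\frac12]$ and $\ell_t(w)=\frac12(w-\xi)^2$ for all $t$, with $\xi=\pm\frac12$ uniform. The first round alone contributes expected regret at least $1/8$, and the other rounds contribute nonnegative amounts.

*Lower bound for $K\ge2\Lambda$.* Draw $\pi$ uniformly, use the losses $\ell_t^\pi$, and fix the learner's random seed. We compare the real game with a simulated game that maintains a counter $j$, initially 0.

- After $\mathbf w_t$ is played, set $j\leftarrow\max\{j,kt\}$.
- On a query $(i,\mathbf w)$, set $j\leftarrow\min\{j+b,M\}$. Then answer using $\ell_i^\pi$ with $G_\pi$ replaced by $G_{\pi^{(j)}}$.

The simulation only ever uses the prefix $\pi^{(j)}$, so we may draw the steps of $\pi$ as the counter reaches them. Thus, if $\mathbf w\in S$ is chosen when the counter equals $j$, and $j+b\le i\le M$, then $\pi_i$ is conditionally uniform over at least $2^b$ nodes of one level. Therefore

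$$\mathbb E[w_{\pi_i}\mid\text{history}]\le2^{-b}.\tag{6}$$

By Lemma 5(b) and locality, a simulated answer is correct if the updated counter $j$ equals $M$ or satisfies $w_{\pi_j}<\delta$. By Eq. (6), Markov's inequality and a union bound, the two games differ with probability at most $NM^32^{-b}\le1/100$.

Call round $t$ *exposed* if the counter exceeds $kt-b$ when $\mathbf w_t$ is played. In that case queries alone moved the counter across the interval from $k(t-1)$ to $kt-b$. These intervals are disjoint, and queries advance the counter by at most $bN$ in total. So at most $bN/(k-b)\le T/99$ rounds are exposed. In every other round, Eq. (6) applies with $i=kt$. In the real game, therefore,

$$\mathbb E\sum_t(\mathbf w_t)_{\pi_{kt}}\le T\left(\tfrac1{100}+\tfrac1{99}+2^{-b}\right)\le\tfrac T{32}.$$

Since $G_\pi+P\ge0$, the learner's expected total loss is at least $-\gamma T$. By Lemma 5(a), its expected regret is at least $3\gamma T$. Averaging over the seed shows that this holds for some fixed path.

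Lemmas 3 and 4, with the rescaling in Eq. (2), now give $R(T,N,K)\ge3\gamma T/(170\cdot52^2)$. Finally, substituting $M\le CN\log N$ and $\Lambda\le C\log N$ in Eq. (3) gives $\gamma T\ge c\,\Gamma/\log^2N$. ∎

**Corollary 2** *Suppose that $C\log T\le\epsilon T\le c\min\{K,T^{1/3}\}/\log^2T$, and let $Q=\min\{K\epsilon^{-3},\epsilon^{-7/2}\}$. The least $N\ge T$ with $R(T,N,K)\le\epsilon T$ satisfies*

$$c\,Q/\log^7T\ \le\ N\ \le\ C\,Q .$$

**Proof** For the upper bound, use Theorem 1 with $m=\lceil\sqrt{218/\epsilon}\,\rceil$ and note that $T\le Q\le T^{7/2}$. In particular $\log N\le C\log T$. Theorem 2 then gives $\Gamma\le C\epsilon T\log^2T<\min\{K,T^{1/3}\}$. So one of the last two terms of $\Gamma$ is at most $C\epsilon T\log^2T$, and solving for $N$ gives the lower bound. ∎

**Example 2 (Parallel queries and full gradients)** Suppose that a batch of $B$ simultaneous queries counts as one. Take $b=60+\lceil8\log_2(NB)\rceil$ and advance the counter once per batch. The same proof gives the lower bound $c\,\Gamma/\log^2(NB)$. In particular, the trade-off is unchanged if one query returns subgradients of all past losses. In that model the algorithm in Fig. 1 can be made deterministic, by averaging over $i$ instead of sampling.

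**Example 3 (The $L_\infty$ norm)** Every finite-dimensional normed space embeds linearly in some $(\mathbb R^n,\|\cdot\|_\infty)$ with distortion at most 2. Hence the case $K=\infty$ of Theorem 2 already holds for the $L_\infty$ norm on suitable polytopes.

## 6 Summary

When the losses share a known strongly convex component, the algorithms of Kakade and Shalev-Shwartz [2008] have the same guarantee at every level of aggressiveness. When the losses share only a norm, aggressiveness improves the guarantee, but at a high cost. Up to logarithmic factors, the worst-case regret stays at its one-query value until $N\approx T^3/\min\{K,T^{1/3}\}^2$. It then decreases polynomially and becomes logarithmic at $N\approx T^3\min\{K,\sqrt T\}$.

Our lower bound concerns the worst norm with a given $K$, and its dimension is exponential in $N\log N$. It does not determine the trade-off for the $L_1$ or $L_q$ norms, or in polynomial dimension. We also leave open the exact logarithmic factors, and whether a deterministic learner that queries one loss at a time can match Theorem 1.

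## A Proof of Lemma 3

We need three properties of $\nu$.

**Lemma 6** *For all $\mathbf x,\mathbf y$ and all $\mathbf w\in S$:*

*(i) $\mathrm{Var}(\mathbf x)\le3\nu(\mathbf x)$.*

*(ii) $\nu(\mathbf w)\le2\sqrt M$.*

*(iii) $\frac12\big(\nu(\mathbf x+\mathbf y)^2+\nu(\mathbf x-\mathbf y)^2\big)\ge\nu(\mathbf x)^2+\nu(\mathbf y)^2/\Lambda$.*

**Proof** (i) The recursion gives $\nu(\mathbf x)^q\ge\sum_{v\in\pi}|\Delta_v\mathbf x|^q$ for every path. Apply Hölder's inequality, noting that $M^{1-1/q}\le e$.

(ii) After dividing level $i$ by $(1-1/M)^i$, a point of $S$ lists the visiting probabilities of a random descent that may stop at any node. So $S$ is the convex hull of the vectors that equal $(1-1/M)^i$ at depth $i$ along some prefix and vanish elsewhere.

The increments of such a vector split into two parts. The part on the prefix has $L_1$ norm at most 1. The remainder has at most $M+1$ nonzero entries, each at most 1, on pairwise incomparable nodes. As a norm of the increment vector, $\nu$ is bounded by the $L_1$ norm, and it equals the $L_2$ norm on vectors with pairwise incomparable support. Thus $\nu\le1+\sqrt{M+1}\le2\sqrt M$.

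(iii) Let $\xi$ be a uniform random sign. Call a seminorm $f$ *good* if, for all $\mathbf x,\mathbf y$,

$$\big(\mathbb Ef(\mathbf x+\xi\mathbf y)^q\big)^{1/q}\ge\big(f(\mathbf x)^2+(q-1)f(\mathbf y)^2\big)^{1/2}.$$

The two-point inequality of Bonami and Gross states that, for $1<q\le2$, the absolute value on $\mathbb R$ is good (see Ball et al. [1994]). As in the usual proof for $L_q$, the property passes to sums. If $f_1,f_2$ are good and $f=(f_1^r+f_2^r)^{1/r}$ with $q\le r\le2$, then

$$\begin{aligned}\big(\mathbb Ef(\mathbf x+\xi\mathbf y)^q\big)^{1/q}&\ge\Big(\sum_i\big(\mathbb Ef_i(\mathbf x+\xi\mathbf y)^q\big)^{r/q}\Big)^{1/r}\\&\ge\Big(\sum_i\big(f_i(\mathbf x)^2+(q-1)f_i(\mathbf y)^2\big)^{r/2}\Big)^{1/r}\\&\ge\big(f(\mathbf x)^2+(q-1)f(\mathbf y)^2\big)^{1/2}.\end{aligned}$$

The first and last steps are Minkowski's inequality, using $q\le r$ and $r\le2$ respectively. The seminorm $\nu$ is built from the $|\Delta_v\mathbf x|$ by such sums with $r\in\{q,2\}$, so it is good. Since $q\le2$, claim (iii) follows by Jensen's inequality. ∎

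**Proof of Lemma 3** Strong convexity of $P$ follows from (iii) and the parallelogram law. On $S$ we have $\|\mathbf w_V\|_2^2\le M$ and $\|\mathbf w_W\|_2^2\le T$, so (ii) gives $P\le3\gamma$. The function $\sqrt{2P}$ is a norm, it is at most $\sqrt\Lambda\,\|\cdot\|_\circ$, and on $S$ it is at most $\sqrt{6\gamma}$. Hence $P$ has Lipschitz constant at most $\sqrt{6\gamma\Lambda}\le1$ on $S$.

By (i), Eq. (3) and $K\ge2\Lambda$,

$$\|\mathbf x\|^2\le\big(1+\max\{\gamma T,\ 9\gamma^3\Lambda^3M\}\big)\|\mathbf x\|_\circ^2\le\frac K\Lambda\|\mathbf x\|_\circ^2 .$$

For finite $K$, the function $d=(K/\Lambda)P$ is therefore 1-strongly convex with respect to $\|\cdot\|$. It also satisfies $0\le d\le\frac K2\|\cdot\|_\circ^2\le\frac K2\|\cdot\|^2$. ∎

## B Proof of Lemma 4

By continuity, it suffices to consider segments in $S$ on which all coordinates are positive. Let $\mathbf w$ be a point of such a segment and $\mathbf x$ its direction, so that $x_{\rm root}=0$. Dots denote derivatives in direction $\mathbf x$, and we abbreviate $p(v)$ to $p$. Differentiating $a_v$ gives

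$$\dot a_v=\big(1-\log(1-\rho_v)\big)x_v+\big(\rho_v+\log(1-\rho_v)\big)x_p,\qquad\ddot a_v=\frac{(x_v-\rho_vx_p)^2}{w_p(1-\rho_v)}.\tag{7}$$

**The Lipschitz constant.** Since $\rho_v\le1-1/M$, we have $-\log(1-\rho_v)\le\Lambda$. By convexity, also $-\log(1-\rho_v)\le2\Lambda\rho_v$. Thus $|\dot a_v|\le2\Lambda(|x_v|+\rho_v|x_p|)$. Using $0\le\omega_v'(z)\le2\sqrt z$ and $a_v\le2w_v$, we obtain

$$|\omega_v'(a_v)\dot a_v|\le6\Lambda\big(\sqrt{w_v}\,|x_v|+\rho_v\sqrt{w_p}\,|x_p|\big).$$

The ratios $\rho_v$ of two siblings sum to at most 1, and $\sum_{v\in V}w_v\le M$. So the derivative of the third term of Eq. (5) is bounded in absolute value by

$$14\theta\Lambda\sum_{v\in V}\sqrt{w_v}\,|x_v|\le14\theta\Lambda\sqrt M\,\|\mathbf x_V\|_2\le14\gamma^{7/2}\Lambda^5M\|\mathbf x\|\le14\|\mathbf x\|.$$

For the second term, the corresponding bound is

$$2\gamma^2\sqrt T\,\|\mathbf x_W\|_2\le2\gamma^{3/2}T\|\mathbf x\|\le2\|\mathbf x\|.$$

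For the first term it is $3\gamma^2\Lambda\,\mathrm{Var}(\mathbf x)\le3\|\mathbf x\|$. The linear part of $\ell^\pi_t$ contributes at most $32\|\mathbf x\|$, and $P$ contributes at most $\|\mathbf x\|$. The total is $52\|\mathbf x\|$.

**Strong convexity.** Discard the convex terms $\theta\bar\omega(a_v)$, $v\in\pi$, from $G_\pi$. Along the segment, the rest is continuously differentiable and piecewise twice differentiable. Let $D$ be its second derivative, away from the finitely many breakpoints. By Eq. (4) and the strong convexity of $P$, it is enough to prove

$$\gamma^2\|\mathbf x_W\|_\infty^2\le D\qquad\text{and}\qquad\gamma^4\Lambda^2\,\mathrm{Var}(\mathbf x)^2\le169\,D.\tag{8}$$

Call a node *light* if $w_v\le\tau$ and *heavy* otherwise. The root is heavy, and so are all ancestors of a heavy node. Define

$$E_0=M\sum_{v\text{ light}}x_v^2+\sum_{\substack{v\notin\pi\\ v\text{ heavy}}}x_v^2,\qquad E_1=\sum_{\substack{v\in\pi\\ p\text{ heavy}}}\frac{(\Delta_v\mathbf x)^2}{\Delta_v\mathbf w},\qquad E_2=\sum_{\substack{v\notin\pi\\ \rho_v\ge1/2}}\frac{(x_v-\rho_vx_p)^2}{1-\rho_v},$$

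and let $E=E_0+E_1+E_2$. We use three facts.

- We have $\omega''(z)=z^{-1/2}$, which is at least 1 on $(0,1]$ and at least $M$ on $(0,\tau]$.
- If $p$ is heavy, then $\Delta_v\mathbf w\ge w_p/M>\delta$, and so $\eta''(\Delta_v\mathbf w)=1/\Delta_v\mathbf w$.
- If $\rho_v\ge1/2$, then $\omega'(a_v)\ge2\sqrt{w_v}\ge w_p$.

Together with Eq. (7), they give

$$D\ge\theta(E_0+E_2)+\gamma^2E_1+\gamma^2\sum_{\substack{v\in W\\ v\text{ light or }v\notin\pi}}x_v^2\ \ge\ \theta E.\tag{9}$$

Since $\sum_{v\in\pi}\Delta_v\mathbf w\le1$, the Cauchy–Schwarz inequality gives

$$\sum_{v\in\pi,\ p\text{ heavy}}|\Delta_v\mathbf x|\le\sqrt{E_1}.\tag{10}$$

Telescoping from the root shows that $x_v^2\le E_1$ for every heavy $v\in\pi$. With Eq. (9), this proves the first inequality in Eq. (8). It also shows that $|x_v|\le\sqrt E$ at every node, since $E_0$ covers all the remaining nodes.

For the second inequality, take any path $\pi'$ and split $\sum_{v\in\pi'}|\Delta_v\mathbf x|$ into three parts.

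1. Nodes with a light parent are themselves light. They contribute at most $2\sum_{v\in\pi',\,v\text{ light}}|x_v|\le2\sqrt{E_0}$.

2. Nodes of $\pi$ with a heavy parent contribute at most $\sqrt{E_1}$, by Eq. (10).

3. Let $I$ be the set of remaining nodes, which lie outside $\pi$ and have heavy parents. The nodes of $\pi'$ with a heavy parent form an initial segment, and all but possibly the last are heavy. Using $1-\rho\le\log(1/\rho)$ and telescoping over all but the last, we get
$$\sum_{v\in I}(1-\rho_v)\le1+\log(1/\tau)\le3\Lambda .$$
If $\rho_v<1/2$, then $|\Delta_v\mathbf x|\le2\sqrt E\le4(1-\rho_v)\sqrt E$. Otherwise $|\Delta_v\mathbf x|\le(1-\rho_v)\sqrt E+|x_v-\rho_vx_p|$. By Cauchy–Schwarz, the nodes in $I$ contribute at most $12\Lambda\sqrt E+\sqrt{3\Lambda E_2}$.

Since $\Lambda\ge9$, the three parts sum to at most $13\Lambda\sqrt E$. Therefore $\gamma^4\Lambda^2\,\mathrm{Var}(\mathbf x)^2\le169\,\theta E\le169\,D$, which proves Eq. (8) and the lemma. ∎
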